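# Paying for Heavy Tails Only Once: Optimal Dynamic Regret of Online Learning with I.I.D. Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret when each gradient is corrupted by i.i.d. additive noise of zero mean and tail index $\alpha\in(1,2)$. Let $\Lambda$ be one plus the budget on the path variation of the minimizers. For general unbiased noise, the optimal regret is known to be of order $T^{1/\alpha}\Lambda^{1-1/\alpha}$. We show that a fixed noise law separates the cost of the tails from the cost of tracking, even if the law is unknown and asymmetric. In every fixed dimension the minimax dynamic regret is $\Theta(T^{1/\alpha}+\sqrt{T\Lambda})$. A polynomial-time policy attains this rate up to a logarithmic factor, with no dependence on the dimension. If the law is known, the term $T^{1/\alpha}$ disappears. We also determine the minimax regret against arbitrary comparator sequences. There the term $\sqrt{T\Lambda}$ is multiplied by $(\ln N/\ln\ln N)^{1-\alpha/2}$, where $N=T/\Lambda$.

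## 1 Introduction

In online convex optimization, a learner picks $w_t$ from a convex set $\Omega\subset\mathbb R^d$ and then pays a convex loss $f_t(w_t)$. Its dynamic regret is
$$\sum_{t=1}^T\Big(f_t(w_t)-\min_{w\in\Omega}f_t(w)\Big).$$
Yang, Zhang, Jin and Yi (2016) bound this quantity through the **path variation**
$$V_T^p=\max_{w_t^*\in\arg\min_\Omega f_t}\ \sum_{t=1}^{T-1}\|w_t^*-w_{t+1}^*\|,$$
subject to a budget $V_T^p\le B_T$. Following Besbes et al. (2015), they model a noisy gradient as
$$y_t=g_t+\epsilon_t,\qquad g_t\in\partial f_t(w_t),\qquad \epsilon_1,\epsilon_2,\dots\ \text{i.i.d.}\tag{1}$$
They show that online gradient descent (OGD) has regret $O(\sqrt{T\Lambda})$, where $\Lambda=1+B_T$.

That upper bound uses only the mean and variance of the noise. Model (1) says more: the losses move, but the noise law does not. *What is this worth to the learner?*

With finite variance, it does not change the worst-case order. With infinite variance, we show that it is worth a polynomial factor. This is not immediate, because the learner never sees a sample of pure noise and never queries the same loss twice.

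Table 1 summarizes the results. We write
$$N=T/\Lambda,\qquad L=\ln(N+16),\qquad \ell=L/\ln L .$$

**Table 1.** Regret for zero-mean noise with tail index $\alpha\in(1,2)$. The diameter, gradient bound and noise scale are treated as constants. A star marks upper bounds whose constants depend on $d$.

| Noise | Against minimizers | Against any comparators | Source |
|---|---|---|---|
| Conditionally unbiased | $\Theta(T^{1/\alpha}\Lambda^{1-1/\alpha})$ | the same | Aggarwal (2026) |
| I.i.d., known law | $\Theta(\sqrt{T\Lambda})$ | $\Theta(\ell^{1-\alpha/2}\sqrt{T\Lambda})$ | Theorems 4, 6 |
| I.i.d., unknown law | $O(T^{1/\alpha}+L^{1-\alpha/2}\sqrt{T\Lambda})$ | the same | Theorem 8 |
| I.i.d., unknown law | $\Theta(T^{1/\alpha}+\sqrt{T\Lambda})^*$ | $\Theta(T^{1/\alpha}+\ell^{1-\alpha/2}\sqrt{T\Lambda})^*$ | Theorems 7, 10 |

The contributions are as follows.

- We determine the minimax dynamic regret for an unknown law. The minimizers can travel a distance $T^{2/\alpha-1}$ before the order of the regret changes. For $\alpha=3/2$ and $\Lambda=T^{1/3}$, the best previous bound is $T^{7/9}$, and the true order is $T^{2/3}$.
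- We give a dimension-free gradient estimator, computed from past feedback alone, with which OGD is optimal up to the factor $L^{1-\alpha/2}$.
- We show that competing with arbitrary comparators is strictly harder than competing with minimizers, and we find the exact gap.

Regret against arbitrary comparators goes back to Zinkevich (2003). Zhang et al. (2018) showed that its optimal order with true gradients is $\sqrt{T\Lambda}$. Under a bounded $\alpha$-th noise moment, Liu (2025) obtained static regret $O(T^{1/\alpha})$, matching the lower bound of Nemirovski and Yudin (1983). The closest work is Aggarwal (2026), which proves the first row of Table 1 under that moment condition. Its lower bound changes the noise law between blocks of rounds, so it does not apply to (1). Puchkin et al. (2024) beat the moment-based rates for structured noise, using medians of repeated queries to a single objective.

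Several of our tools have precedents. Division by a characteristic function is the basic method of deconvolution (Stefanski and Carroll, 1990). See Pensky (2017) for linear functionals, and Delaigle and Hall (2016) and Gassiat et al. (2022) for unknown noise laws. Koltchinskii and Zhilova (2021) use a Neumann series to reduce bias in shift models. Our experts share one gradient, as in Zhang et al. (2018). Lemma 12 draws on algorithmic chaining (Cesa-Bianchi et al., 2017) and multiscale mirror descent (Bubeck et al., 2019).

## 2 Optimal Dynamic Regret with a Known Noise Law

In this section the learner knows the noise law. We give lower bounds first and then matching upper bounds.

### 2.1 Preliminaries and Lower Bounds

The set $\Omega$ is compact and convex with diameter 1, and $0\le B_T\le T-1$. The losses are fixed in advance. Each has a measurable subgradient selection of norm at most 1, whose value at $w_t$ is $g_t$. The learner sees only (1). We write $\mathbb E_t$ for expectation given everything that precedes $\epsilon_t$, including $w_t$ and $g_t$.

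**Assumption 1.** The $\epsilon_t$ are i.i.d. with law $\mu$ and independent of the learner's randomization. For a known $\alpha\in[0,2)$,
$$\Pr(\|\epsilon_t\|>x)\le x^{-\alpha}/16\qquad\text{for all }x\ge1 .$$

Rescaling covers a diameter $r$, a gradient bound $G$ and a moment bound $\mathbb E\|\epsilon\|^\alpha\le\lambda^\alpha$. The upper bounds are then multiplied by $r(G+16^{1/\alpha}\lambda)$, with $\Lambda=1+B_T/r$. The laws in our lower bounds have bounded $\alpha$-th moments. Positive constants $C,c$ depend only on $\alpha$ unless stated otherwise.

For a policy and a law we consider two worst-case expected regrets:

- $\mathcal R^*$ is the supremum of the expected dynamic regret over losses with $V_T^p\le B_T$.
- $\mathcal R^u$ is the supremum of $\mathbb E\sum_t(f_t(w_t)-f_t(u_t))$ over all losses and all admissible paths. A path $u_1,\dots,u_T\in\Omega$ is *admissible* if it is deterministic and has length at most $B_T$.

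Thus $\mathcal R^*\le\mathcal R^u$. Put $r_t=\langle g_t,w_t-u_t\rangle\in[-1,1]$. By convexity the regret is at most $\sum_t r_t$, and
$$r_t\ge0\quad\text{whenever }u_t\text{ minimizes }f_t.\tag{2}$$
Integrating the tail bound gives
$$\mathbb E\big[\min\{1,(1+\|\epsilon\|)x\}^2\big]\le Cx^\alpha\qquad(x>0).\tag{3}$$

We use the standard analysis of OGD (Zinkevich, 2003; Yang et al., 2016).

**Lemma 2.** Run $x_{t+1}=\Pi_\Omega[x_t-\eta h_t]$ for at most $n$ rounds, where $\mathbb E\|h_t\|^2\le\sigma^2$ and $\eta=\sqrt{\Lambda/n}/\sigma$. For every admissible path,
$$\mathbb E\sum_t\langle\mathbb E_th_t,x_t-u_t\rangle\le\tfrac32\sigma\sqrt{n\Lambda}.$$

*Proof.* Sum the inequalities
$$\langle h_t,x_t-u_t\rangle\le\frac{\|x_t-u_t\|^2-\|x_{t+1}-u_t\|^2}{2\eta}+\frac\eta2\|h_t\|^2 .$$
Replacing $u_t$ by $u_{t+1}$ changes a squared distance by at most $2\|u_t-u_{t+1}\|$. Hence the fractions sum to at most $\Lambda/\eta$. ∎

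In place of clipping, our policies use a trigonometric polynomial that is nearly the identity around zero. It is constructed in Appendix A.

**Lemma 3.** For every odd $m\ge1$ there is a real $Q(\theta)=\sum_{j=1}^mq_j\sin j\theta$ such that, for all real $\theta$,
$$|q_j|\le2/j^2,\qquad |Q(\theta)|\le2,\qquad|Q'(\theta)|\le1,\qquad|Q(\theta)-\theta|\le|\theta|^{m+2}.$$
For $m=1$, $Q=\sin$.

Since $\alpha<2$, for every $M>0$,
$$M\sum_j|q_j|(j/M)^{\alpha/2}\le CM^{1-\alpha/2}.\tag{4}$$

**Theorem 4 (lower bound).** For all $\Omega$, $T$ and $B_T$, each of the following holds for some zero-mean law satisfying Assumption 1.

1. Every policy has $\mathcal R^*\ge c\sqrt{T\Lambda}$.
2. Every policy has $\mathcal R^u\ge c\,\ell^{1-\alpha/2}\sqrt{T\Lambda}$.

The second part needs the following lemma, proved in Appendix B.

**Lemma 5.** For $N\ge C$ there are a zero-mean law $\mu$ on $\mathbb R$ satisfying Assumption 1, and laws $\nu_\pm$ on $[-1,1]$ with means $\pm\gamma$, such that $\gamma\ge c\,\ell^{1-\alpha/2}/\sqrt N$ and
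$$\mathrm{KL}(\mu*\nu_+\,\|\,\mu*\nu_-)\le\frac1{6N}.\tag{5}$$

*Proof of Theorem 4.* Let $e$ be the direction of a diameter of $\Omega$, and put its midpoint at the origin. Then $z_t=\langle e,w_t\rangle\in[-\frac12,\frac12]$, and $\mp e/2$ is the unique minimizer of $\pm\langle e,\cdot\rangle$. We place the noise along $e$.

Take any $\mu$ and $\nu_\pm$ satisfying (5), where $\nu_\pm$ have means $\pm\gamma$. Split the rounds into $\lfloor\Lambda\rfloor$ batches of length at most $3N$. For each batch draw an independent uniform sign $\varsigma$. Within the batch, let $f_t(w)=\theta_t\langle e,w\rangle$ with independent $\theta_t\sim\nu_\varsigma$, and let $u_t=-\varsigma e/2$. Every realization of this path is admissible.

By (5) and Pinsker's inequality, the laws of the observations under the two values of the current sign are within total variation $1/2$. Hence $\mathbb E[\varsigma z_t]\ge-1/4$. The expected regret in round $t$ is therefore
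$$\gamma\,\mathbb E[\varsigma z_t+\tfrac12]\ge\gamma/4.\tag{6}$$

For part 1, take Gaussian noise of variance $1/16$, and let $\nu_\pm$ be point masses at $\pm\gamma$ with $\gamma=(192N)^{-1/2}$. Then (5) holds and $u_t$ is the unique minimizer of $f_t$. Part 2 follows from Lemma 5 when $N\ge C$, and from part 1 otherwise. ∎

### 2.2 Online Learning with Exact Deconvolution

Fix an odd $m$ and put $M=8m$. Define $\phi(0)=0$ and
$$\phi(y)=MQ\Big(\frac{\|y\|}M\Big)\frac y{\|y\|},\qquad (KF)(y)=\mathbb EF(y+\epsilon),\qquad\psi=\sum_{k\ge0}(I-K)^k\phi .$$
The policy is OGD with $h_t=\psi(y_t)$, tuned as in Lemma 2 with $\sigma=Cm^{1-\alpha/2}$.

**Theorem 6 (upper bound).** Suppose Assumption 1 holds.

1. With $m=1$, $\mathcal R^*\le C\sqrt{T\Lambda}$.
2. With the least odd $m$ such that $m^m\ge N$, $\mathcal R^u\le C\ell^{1-\alpha/2}\sqrt{T\Lambda}$.

*Proof.* The Jacobian of $\phi$ is symmetric, with eigenvalues $Q'(\theta)$ and $Q(\theta)/\theta$ at $\theta=\|y\|/M$. So $\phi$ is 1-Lipschitz, and $\|\phi(y)\|\le\min\{\|y\|,2M\}$.

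Fix real vectors $x,v$ and a unit vector $e$. The function $z\mapsto\langle v,\phi(x+ze)\rangle$ is an affine function times $Q(\theta)/\theta$, where
$$\theta^2=(\|x\|^2+2z\langle x,e\rangle+z^2)/M^2.$$
Since $Q(\theta)/\theta$ is even, entire and $O(e^{m|\theta|})$, this function of $z$ is entire of exponential type at most $1/8$.

Bernstein's inequality states that an entire function $F$ of exponential type at most $a$, bounded on $\mathbb R$, satisfies $\sup_{\mathbb R}|F'|\le a\sup_{\mathbb R}|F|$ (Boas, 1954, Chapter 11). Write $\Delta_hF=F(\cdot+h)-F$. For every finite linear combination $F$ of translates of $\phi$, we obtain
$$\|\Delta_hF\|_\infty\le\min\{2,\|h\|/8\}\,\|F\|_\infty .$$
Now $(K-I)^k\phi=\mathbb E\,\Delta_{\epsilon_k}\cdots\Delta_{\epsilon_1}\phi$, and $\mathbb E\min\{2,\|\epsilon\|/8\}\le1/4$. Thus, for $k\ge1$,
$$\|(I-K)^k\phi\|_\infty\le4^{1-k}\,\mathbb E\min\{\|\epsilon\|,4M\}.$$
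The series for $\psi$ converges uniformly, so $K\psi=\phi$. Together with (3), this gives
$$\mathbb E_th_t=\phi(g_t),\qquad\mathbb E_t\|h_t\|^2\le Cm^{2-\alpha}.$$

For $m=1$, $\phi(g_t)$ is $g_t$ times a scalar in $[\frac12,1]$. Against minimizers, (2) gives $r_t\le2\langle\phi(g_t),w_t-u_t\rangle$. Lemma 2 proves part 1.

In part 2 we have $m\le C\ell$ and $\|\phi(g_t)-g_t\|\le M^{-m-1}\le1/N$. The bias adds at most $T/N=\Lambda\le\sqrt{T\Lambda}$ to the bound of Lemma 2. ∎

**Remark:** For $\alpha=0$, Assumption 1 only fixes a scale. So the $O(\sqrt{T\Lambda})$ rate of Yang et al. is attainable for *every* known noise law, with a quantile of $\|\epsilon\|$ in place of the standard deviation. By Theorem 4, this fails for arbitrary comparators, even fixed ones.

## 3 Optimal Dynamic Regret with an Unknown Noise Law

From now on $\alpha\in(1,2)$. The learner knows only that $\mu$ has mean zero and satisfies Assumption 1. Both $\mathcal R^*$ and $\mathcal R^u$ now include a supremum over such laws. We fix
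$$s=800+1/(\alpha-1).$$

For $Z_\tau=\epsilon_\tau$ or $Z_\tau=\|\epsilon_\tau\|$ we will use
$$\mathbb E\Big\|\frac1n\sum_{\tau\le n}Z_\tau-\mathbb EZ_1\Big\|\le Cn^{1/\alpha-1}.\tag{7}$$
To see this, split each term according to whether its norm exceeds $x=n^{1/\alpha}$. The centered small parts contribute at most $C\sqrt{x^{2-\alpha}/n}$. The centered large parts contribute at most $Cx^{1-\alpha}$.

### 3.1 A Lower Bound with an Unknown Law

**Theorem 7 (lower bound).** Every policy satisfies
$$\mathcal R^*\ge c\big(T^{1/\alpha}+\sqrt{T\Lambda}\big),\qquad\mathcal R^u\ge c\big(T^{1/\alpha}+\ell^{1-\alpha/2}\sqrt{T\Lambda}\big).$$

*Proof.* By Theorem 4, it suffices to show $\mathcal R^*\ge cT^{1/\alpha}$. We use the classical construction of Nemirovski and Yudin (1983).

Let $\rho=1/(2T)$ and $\gamma=\rho^{1-1/\alpha}/32$. Let the independent variables $X_t$ equal $\gamma/\rho$ with probability $\rho$, and $0$ otherwise. For a single uniform sign $\varsigma$, set
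$$f_t(w)=\varsigma\gamma\langle e,w\rangle,\qquad \epsilon_t=\varsigma(X_t-\gamma)e.$$
Then $V_T^p=0$. For each sign the noise has mean zero, and $\mathbb E\|\epsilon_t\|^\alpha\le2\gamma^\alpha\rho^{1-\alpha}\le1/16$. Under either sign, all observations vanish with probability at least $1/2$. So (6) applies. ∎

### 3.2 Online Learning with Empirical Deconvolution

In round $t=n+1\ge2$, define
$$H(\xi)=\frac1n\sum_{\tau\le n}e^{\mathrm i\langle\xi,y_\tau\rangle},\qquad A(\xi)=\frac1n\sum_{\tau\le n}e^{\mathrm i\langle\xi,g_\tau\rangle},\qquad\varphi(\xi)=\mathbb Ee^{\mathrm i\langle\xi,\epsilon\rangle}.$$
Let $\bar y$ and $\bar g$ be the averages of the first $n$ observations and gradients.

The learner sees $H\approx\varphi A$, but neither factor. Dividing by $H$ removes the noise, and also deconvolves by the empirical law of the past gradients. On a linear function, this extra operation merely subtracts $\bar g$. The average $\bar y$ restores it with error (7), however the losses have moved.

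To avoid dependence on $d$, we work along a Gaussian direction $\omega\sim\mathcal N(0,I_d)$ and integrate it out. Fix an odd $m$, put $M=sm$, and define
$$W(\omega)=\frac1n\sum_{\tau\le n}\mathbf 1\{\|y_\tau\|\le2\}\,e^{|\langle\omega,y_\tau\rangle|/2},\qquad\mathcal G=\{\omega:W(\omega)\le48\},$$
$$\Sigma=\mathbb E_\omega[\mathbf 1_{\mathcal G}\,\omega\omega^\top],\qquad\Psi(\omega)=M\sum_{j=1}^mq_j\operatorname{Im}\frac{e^{\mathrm ij\langle\omega,y_t\rangle/M}}{H(j\omega/M)} .$$
Call the round *regular* if at most $n/8$ of $y_1,\dots,y_n$ have norm above 2. With $\mathbb B$ the unit ball, set
$$\hat g_t=\Pi_{\mathbb B}[\bar y]+\Sigma^{-1}\mathbb E_\omega[\mathbf 1_{\mathcal G}\Psi(\omega)\,\omega].\tag{8}$$
In an irregular round we omit the second term. We also set $\hat g_1=0$.

**Theorem 8 (upper bound).** Let $m$ be the least odd integer with $2^m\ge N$. OGD with $h_t=\hat g_t$ and $\sigma=Cm^{1-\alpha/2}$ satisfies
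$$\mathcal R^u\le C\big(T^{1/\alpha}+L^{1-\alpha/2}\sqrt{T\Lambda}\big).$$

The theorem rests on the following lemma, proved in Appendix C.

**Lemma 9.** Under any policy, (8) is well defined and satisfies
$$\|\hat g_t\|\le Cm,\qquad\mathbb E\|\hat g_t\|^2\le Cm^{2-\alpha},$$
$$\sum_{t=1}^T\mathbb E\|\mathbb E_t\hat g_t-g_t\|\le C\big(T2^{-m}+m\sqrt T+T^{1/\alpha}\big).$$

*Proof of Theorem 8.* Add the total bias from Lemma 9 to the bound of Lemma 2. We have $m\le CL$ and $T2^{-m}\le\Lambda$. Also $m\sqrt T\le CT^{1/\alpha}$, since $\alpha<2$. ∎

**Remark:** The two Gaussian integrands have norms at most $Cm\|\omega\|$ and $\|\omega\|^2$, and Appendix C shows $\Sigma\succeq I/2$. Sampling therefore evaluates (8) to accuracy $1/T$ in time polynomial in $d$ and $T$.

### 3.3 Online Learning with a List of Deconvolutions

We now match Theorem 7. In this subsection and in Appendices D and E, constants may also depend on $d$.

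**Theorem 10 (upper bound).** There is one policy, which knows neither $\mu$ nor $B_T$, such that
$$\mathcal R^*\le C\big(T^{1/\alpha}+\sqrt{T\Lambda}\big),\qquad\mathcal R^u\le C\big(T^{1/\alpha}+\ell^{1-\alpha/2}\sqrt{T\Lambda}\big).$$

We need two lemmas, proved in Appendices D and E. The first confines $1/\varphi$ to a short list on $\Xi=\{\xi:\|\xi\|\le1/s\}$.

**Lemma 11.** Let $n\le T$, and let $\mathcal E_n$ be the event $\frac1n\sum_{\tau\le n}\|y_\tau\|\le s/2$. Under any policy, $\Pr(\mathcal E_n^c)\le Cn^{1/\alpha-1}$. On $\mathcal E_n$, the observations $y_1,\dots,y_n$ determine a list of at most $\exp(C\ln^{d+1}(2T))$ functions $\beta:\Xi\to\mathbb C$ with these properties:

- Each is $C$-Lipschitz, with $|\beta|\le2$ and $\beta(0)=1$.
- For a member $\beta^*$ determined by the first $n$ rounds, the error $\zeta=\sup_\Xi|\beta^*\varphi-1|$ satisfies $\mathbb E[\zeta\mathbf 1_{\mathcal E_n}]\le C\sqrt{\ln(2T)/n}$.

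We will run experts for every member of the list. The proof of Theorem 6(1) does not apply to these experts, because (2) holds only at the point actually played. Instead they will minimize estimated values of a surrogate loss, using the next lemma.

**Lemma 12.** Suppose at most $n$ functions $\hat F_t:\Omega\to\mathbb R$ are revealed in turn, with
$$|\hat F_t(x)-\hat F_t(x')|\le C\min\{1,(1+\|\epsilon_t\|)\|x-x'\|\}.\tag{9}$$
Given $n$ and $\Lambda$, one can choose a distribution $\pi_t$ on $\Omega$ before seeing $\hat F_t$ so that, for every admissible path,
$$\mathbb E\sum_t\Big(\int\hat F_t\,d\pi_t-\hat F_t(u_t)\Big)\le C\sqrt{n\Lambda}.$$

*Proof of Theorem 10.* For $n=1,2,4,\dots$, epoch $n$ consists of rounds $n+1,\dots,\min\{2n,T\}$. Call it *good* if $\mathcal E_n$ holds. In round 1 and in bad epochs, play arbitrarily. By Lemma 11 this costs at most $CT^{1/\alpha}$ in expectation. Below, $\sum'$ runs over the rounds of good epochs.

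**The master.** In a good epoch, create two experts for each listed $\beta$ and each guess $\min\{2^k,T\}$ of $\Lambda$. Some guess lies in $[\Lambda,2\Lambda]$. At the cost of a constant factor, we may assume it equals $\Lambda$.

Compute $\hat g_t$ by (8), using the least odd $m$ with $2^m\ge T$. Run exponential weights, charging $\langle\hat g_t,x\rangle$ to an expert that proposes $x$. Play the weighted average $w_t$ of the proposals.

With $P$ experts and losses of range $b$, exponential weights has regret at most $b\sqrt{n\ln P/2}$ over at most $n$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Let $x_t$ be the proposal of either expert with parameters $(\beta^*,\Lambda)$. Its identity is determined before the epoch begins. Lemma 9 therefore gives
$$\mathbb E{\sum}'\langle g_t,w_t-x_t\rangle\le C\sqrt T\ln^{(d+3)/2}(2T)+CT^{1/\alpha}\le CT^{1/\alpha}.\tag{10}$$

**The expert for arbitrary comparators.** Let $m$ now be the least odd integer with $m^m\ge N$, and put $M=sm$. Let $e_1,\dots,e_d$ be the standard basis. The expert runs OGD on the vectors with coordinates
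$$h_{t,k}=M\sum_jq_j\operatorname{Im}\big[\beta(je_k/M)\,e^{\mathrm ijy_{t,k}/M}\big].$$
The imaginary part has modulus at most $C\min\{1,(1+\|\epsilon_t\|)j/M\}$. By (3), (4) and Minkowski's inequality, $\mathbb E_t\|h_t\|^2\le Cm^{2-\alpha}$.

For $\beta=\beta^*$, $\mathbb E_th_{t,k}$ is within $Cm\zeta$ of $MQ(g_{t,k}/M)$, which is within $1/N$ of $g_{t,k}$. Apply Lemma 2 in each epoch, conditionally on the earlier rounds, and sum:
$$\mathbb E{\sum}'\langle g_t,x_t-u_t\rangle\le C\Big(\ell^{1-\alpha/2}\sqrt{T\Lambda}+\Lambda+\ell\sqrt{T\ln(2T)}\Big).$$
The last term is $O(T^{1/\alpha})$. Adding (10) proves the bound on $\mathcal R^u$.

**The expert for minimizers.** Define
$$F(a)=s\big(\sin(a/s)+1-\cos(a/s)\big)=s-s\operatorname{Re}\big[(1+\mathrm i)e^{\mathrm ia/s}\big].$$
Taylor's theorem gives
$$a\le F(a)\le a+|a|/2\qquad(|a|\le1).\tag{11}$$
After round $t$ the expert forms
$$\hat F_t(x)=s-s\operatorname{Re}\big[(1+\mathrm i)\beta(\xi)e^{\mathrm i\langle\xi,y_t\rangle}\big],\qquad\xi=(x-w_t)/s\in\Xi .$$
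These functions satisfy (9). The expert chooses $\pi_t$ by Lemma 12 and proposes its mean $x_t$. For $\beta=\beta^*$ and all $x\in\Omega$,
$$\big|\mathbb E_t\hat F_t(x)-F(\langle g_t,x-w_t\rangle)\big|\le\sqrt2\,s\zeta .$$

Let $u_t$ minimize $f_t$. By (11) and (2),
$$\int F(\langle g_t,x-w_t\rangle)\,d\pi_t(x)\ge\langle g_t,x_t-w_t\rangle,\qquad F(\langle g_t,u_t-w_t\rangle)\le-\frac{r_t}2 .$$
Apply Lemma 12 conditionally in each epoch, and sum:
$$\mathbb E{\sum}'\Big(\langle g_t,x_t-w_t\rangle+\frac{r_t}2\Big)\le C\sqrt{T\Lambda}+C\sqrt{T\ln(2T)} .$$
Adding (10) cancels the inner products and proves the bound on $\mathcal R^*$. ∎

**Remark:** The master uses the noisier estimator (8), but it only has to compete with one fixed expert per epoch. This is why its logarithmic factors never multiply $\sqrt\Lambda$.

## 4 Conclusions

When the gradient noise has a fixed law, heavy tails add a term $T^{1/\alpha}$ to the dynamic regret and leave the tracking cost $\sqrt{T\Lambda}$ unchanged. Against arbitrary comparators, they also multiply the tracking cost by $\ell^{1-\alpha/2}$.

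For an unknown law, our exactly matching policy takes quasi-polynomial time, and its constants depend on $d$. Our dimension-free bound loses at most a factor $L^{1-\alpha/2}$. Whether the exact rates hold with dimension-free constants remains open.

## References

- V. Aggarwal. Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073, 2026.
- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- R. P. Boas. *Entire Functions*. Academic Press, 1954.
- S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SODA*, 2019.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
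- A. Delaigle, P. Hall. Methodology for non-parametric deconvolution when the error distribution is unknown. *JRSS B*, 2016.
- É. Gassiat, S. Le Corff, L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 2022.
- V. Koltchinskii, M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.
- Z. Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv:2508.07473, 2025.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- M. Pensky. Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Annals of Statistics*, 2017.
- N. Puchkin, E. Gorbunov, N. Kutuzov, A. Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. *AISTATS*, 2024.
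- S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.
- L. Stefanski, R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.
- T. Yang, L. Zhang, R. Jin, J. Yi. Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient. *ICML*, 2016.
- L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proof of Lemma 3

Let $\kappa^{-1}=\int_0^{\pi/2}\sin^m\theta\,d\theta\ge1/(m+1)$. Define $q_j$ by the expansion
$$\kappa\sin^m\theta=\sum_{j\le m}j^2q_j\sin j\theta,$$
in which only odd $j$ occur. Then $j^2|q_j|\le\frac\kappa\pi\int_{-\pi}^\pi|\sin\theta|^m\,d\theta=4/\pi$.

We have $Q''=-\kappa\sin^m$ and $Q'(\pi/2)=0$. So the even, $2\pi$-periodic function $Q'$ decreases from $1$ to $-1$ on $[0,\pi]$. Since $Q$ vanishes at multiples of $\pi$, $|Q|\le\pi/2$. Integrating $|Q''(\theta)|\le(m+1)|\theta|^m$ twice gives the last bound. ∎

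## B Proof of Lemma 5

We build a noise law under which a signed mixture of shifts in $[-1,1]$ imitates a much larger shift $R\ge2$.

**The noise.** Let $\operatorname{sinc}x=\sin x/x$. Let $k$ be the probability density proportional to
$$\operatorname{sinc}^4(x+\pi/4)+\operatorname{sinc}^4(x-\pi/4).$$
Since $\sin^4+\cos^4\ge1/2$, we have $k(x)\ge c(1+|x|)^{-4}$.

Differentiate $\operatorname{sinc}x=\frac12\int_{-1}^1e^{\mathrm ivx}dv$ and integrate by parts. This gives $|\operatorname{sinc}^{(j)}x|\le\min\{1,2/|x|\}$ for every $j\ge0$. By the Leibniz rule, $|k^{(j)}(x)|\le C4^j(1+|x|)^{-4}$.

Put $\vartheta=R^{-\alpha}/100$. Let $X$ have density $k$, and let $Y$ be an independent integer with $\Pr(Y=i)\propto\vartheta^{|i|}$. The density $p$ of $X+RY$ is a mixture of translates of $k$. Hence, for all $x,z$ and $j\ge0$,
$$|p^{(j)}(x-z)|\le C4^j(1+|z|)^4p(x),\qquad p(x\pm R)\le p(x)/\vartheta.\tag{12}$$
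Also $\mathbb EX^2<\infty$, and
$$\mathbb E\big[|RY|^\alpha\mathbf 1_{Y\ne0}\big]\le2R^\alpha\sum_{i\ge1}i^2\vartheta^i\le1/32.$$
By Markov's inequality, $(X+RY)/C_0$ satisfies Assumption 1 for an absolute constant $C_0\ge2$. It has mean zero.

**The two mixtures.** Take $R$ to be an integer and $n=22(R+1)$. Let $z_0,\dots,z_n$ be equally spaced from $-1$ to $1$. Let $a_i$ be the value at $R$ of the $i$-th Lagrange basis polynomial. Then $\sum_ia_iz_i=R$, and
$$S:=2\sum_i|a_i|\le2\sum_i\frac{(R+1)^n(n/2)^n}{i!\,(n-i)!}\le2\big(e(R+1)\big)^n .$$
Define
$$h=\sum_ia_i(\delta_{z_i}-\delta_{-z_i}),\qquad\nu_\pm=\frac1S\sum_i|a_i|(\delta_{z_i}+\delta_{-z_i})\pm\varepsilon h .$$
For $0<\varepsilon\le1/S$, these are probability laws on $[-1,1]$ with means $\pm2R\varepsilon$.

**The divergence.** Interpolate $z\mapsto p(x-z)-p(x+z)$ at the nodes and evaluate at $R$. The Lagrange remainder formula and (12) give
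$$|(p*h)(x)-p(x-R)+p(x+R)|\le C(1+R)^4\frac{(4(R+1))^{n+1}}{(n+1)!}\,p(x).$$
The fraction is at most $2^{-n}$, so the right side is at most $Cp(x)$. By (12) we also have $p*\nu_-\ge cp$. Bounding KL by the $\chi^2$ divergence,
$$\mathrm{KL}(p*\nu_+\|\,p*\nu_-)\le C\varepsilon^2\int\frac{p(x-R)^2+p(x+R)^2+p(x)^2}{p(x)}\,dx\le C\varepsilon^2R^\alpha .$$

Choose $\varepsilon=c_1R^{-\alpha/2}N^{-1/2}$, with $c_1\le1$ small enough for (5). Choose $R=\lfloor c_2\ell\rfloor$. Since $\ln S\le CR\ln R$, a small $c_2$ ensures $S\le\sqrt N$ for all large $N$. Hence $\varepsilon\le1/S$.

Finally, divide the noise and both mixtures by $C_0$. This preserves KL and gives $\gamma=2R\varepsilon/C_0\ge c\,\ell^{1-\alpha/2}/\sqrt N$. ∎

## C Proof of Lemma 9

Fix $t=n+1\ge2$. By Hoeffding's inequality, the round is irregular with probability at most $e^{-n/128}$. Round 1 and the irregular rounds therefore contribute $O(1)$ to the total bias, and $\|\hat g_t\|\le1$ in those rounds.

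Below, quantities involving $\Psi$ are restricted to regular rounds and to $\omega\in\mathcal G$, and are set to zero elsewhere. Norms $\|\cdot\|_{L^k}$ are taken over both the data and an independent $\omega$.

**Invertibility.** We have $\mathbb E_\omega W\le2e^{1/2}<4$, so $\Pr_\omega(\mathcal G^c)\le1/12$. For a unit vector $v$, Cauchy–Schwarz gives
$$\mathbb E_\omega[\mathbf 1_{\mathcal G^c}\langle\omega,v\rangle^2]\le\sqrt{3/12}=1/2.$$
Thus $\Sigma\succeq I/2$. Again by Cauchy–Schwarz, every scalar function $Z(\omega)$ satisfies
$$\big\|\Sigma^{-1}\mathbb E_\omega[\mathbf 1_{\mathcal G}Z\omega]\big\|\le2\big(\mathbb E_\omega[\mathbf 1_{\mathcal G}Z^2]\big)^{1/2}.\tag{13}$$
For $Z=\langle\omega,v\rangle$, the vector on the left equals $v$.

Write $H_j=H(j\omega/M)$. In a regular round, for $\omega\in\mathcal G$ and $j\le m$, the inequality $|z|\le2e^{|z|/2}$ gives
$$|1-H_j|\le\tfrac14+\tfrac2sW(\omega)\le\tfrac12 .$$
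So $|\Psi|\le Cm$, and (13) gives $\|\hat g_t\|\le Cm$.

**Second moment.** Since $|\operatorname{Im}z|\le|z-1|$,
$$\Big|\operatorname{Im}\frac{e^{\mathrm ij\langle\omega,y_t\rangle/M}}{H_j}\Big|\le\frac2n\sum_{\tau\le n}\min\Big\{2,\frac jM|\langle\omega,y_t-y_\tau\rangle|\Big\}.$$
For any vector $v$, $\mathbb E_\omega\min\{4,\langle\omega,v\rangle^2\}\le\min\{4,\|v\|^2\}$. By (3), the right side above has $L^2$ norm at most $C(j/M)^{\alpha/2}$. Now (4) and (13) give $\mathbb E\|\hat g_t\|^2\le Cm^{2-\alpha}$.

**Bias.** Let $Z=\mathbb E_t\Psi(\omega)-\langle\omega,g_t-\bar g\rangle$. We claim that
$$\|Z\|_{L^2}\le C(2^{-m}+m/\sqrt n).\tag{14}$$
Since $\bar g\in\mathbb B$, (7) gives $\mathbb E\|\Pi_{\mathbb B}[\bar y]-\bar g\|\le Cn^{1/\alpha-1}$. The lemma then follows from (13) and (14) by summing over $n$. We prove (14) in three steps.

*Step 1: the test $W\le48$ controls the unobserved gradients.* Let $b=\mathbb E[\epsilon\mid\|\epsilon\|\le1]$. Let $\nu$ be the empirical law of the numbers $\langle\omega,g_\tau+b\rangle$, $\tau\le n$. Define $\bar W$ by applying $\mathbb E_\tau$ to the $\tau$-th term of $W$, with $\omega$ fixed. Jensen's inequality on the events $\|\epsilon_\tau\|\le1$ gives
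$$\bar W\ge\frac{15}{16}\int e^{|z|/2}d\nu(z).$$

The difference $W-\bar W$ is an average of $n$ martingale differences with bounded $L^4$ norms. By Burkholder's inequality, $\|W-\bar W\|_{L^4}\le C/\sqrt n$. So the event $\mathcal B=\{\bar W-W>12\}$ has probability at most $C/n^2$. Since $\|Z\|_{L^4}\le Cm$, we obtain $\|\mathbf 1_{\mathcal B}Z\|_{L^2}\le Cm/\sqrt n$.

From now on we work on $\mathcal G\setminus\mathcal B$, where
$$\int e^{|z|/2}d\nu\le64,\qquad\int|z|\,d\nu\le2\ln64<9 .$$

*Step 2: the noise cancels.* Put
$$x=\langle\omega,g_t+b\rangle,\qquad A_j=\int e^{\mathrm ijz/M}d\nu(z),\qquad\varphi_j=\mathbb E_\epsilon e^{\mathrm ij\langle\omega,\epsilon-b\rangle/M}.$$
Then $|1-A_j|\le9/s\le1/4$, and
$$\mathbb E_t\Psi=M\sum_jq_j\operatorname{Im}\frac{\varphi_je^{\mathrm ijx/M}}{H_j},\qquad\Big|\frac{\varphi_j}{H_j}-\frac1{A_j}\Big|\le4|H_j-\varphi_jA_j| .$$
On the whole probability space, $H_j-\varphi_jA_j$ is an average of $n$ martingale differences of variance at most 1. Thus, up to an error of $L^2$ norm $Cm/\sqrt n$, we may replace $\mathbb E_t\Psi$ by
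$$U=M\sum_jq_j\operatorname{Im}\big(e^{\mathrm ijx/M}/A_j\big).$$

*Step 3: the past gradients only shift the mean.* Define the real signed measure $\lambda=\sum_{k=0}^m(\delta_0-\nu)^{*k}$. Truncating the geometric series for $1/A_j$ gives
$$\Big|U-\int MQ\Big(\frac{x+z}M\Big)d\lambda(z)\Big|\le CM4^{-m}.$$
The measure $\lambda$ has total mass 1. Its first moment is $-\int z\,d\nu$, since only the term $k=1$ contributes. Hence
$$\int(x+z)\,d\lambda(z)=\langle\omega,g_t-\bar g\rangle.$$
Moreover, $\int e^{|z|/2}d|\lambda|\le\sum_{k\le m}65^k\le2\cdot65^m$.

Lemma 3 and the inequality $|z|^k\le(2k/e)^ke^{|z|/2}$, with $k=m+2\le3m$, give
$$|MQ(z/M)-z|\le M(3/s)^{m+2}e^{|z|/2}\qquad(z\in\mathbb R).$$
Since $65\cdot3/s\le1/4$, it follows that
$$|U-\langle\omega,g_t-\bar g\rangle|\le CM4^{-m}e^{|x|/2}\le C2^{-m}e^{|x|/2}.$$
Given the data, $x$ is a centered Gaussian of variance at most 4. So the right side has $L^2$ norm at most $C2^{-m}$, which proves (14). ∎

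## D Proof of Lemma 11

We have $\mathbb E\|\epsilon\|\le1+\frac1{16(\alpha-1)}\le s/2-2$. The bound on $\Pr(\mathcal E_n^c)$ follows from (7) and Markov's inequality.

Let $k=\lceil\ln(2T)\rceil$. On $\Xi$, the characteristic function of any law on $\mathbb B$ is within $s^{-k-1}\le1/(4T)$ of its Taylor polynomial of degree $k$. That polynomial has at most $(k+1)^d$ coefficients, each of modulus at most 1.

Partition the range of each coefficient into cells of diameter $1/(2T(k+1)^d)$. Select one characteristic function from each occupied product cell. We obtain a fixed family of at most $\exp(C\ln^{d+1}(2T))$ functions $A'$. One of them is within $1/T$ of $A$ on $\Xi$.

On $\mathcal E_n$, $H$ is $(s/2)$-Lipschitz and $H(0)=1$, so $|H|\ge1/2$ on $\Xi$. The list consists of the functions $\beta=A'/H$, which therefore have the first property. For the first $A'$ within $1/T$ of $A$,
$$\zeta\le2/T+2\sup_\Xi|H-\varphi A| .$$

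For each fixed $\xi$, $(H-\varphi A)(\xi)$ is an average of $n$ martingale differences bounded by 2. Take a $(1/T)$-net of $\Xi$ with at most $(3T)^d$ points. By Azuma's inequality and a union bound, the expected maximum of $|H-\varphi A|$ over the net is at most $C\sqrt{\ln(2T)/n}$. On $\mathcal E_n$, the function $H-\varphi A$ is $C$-Lipschitz. Passing from the net to $\Xi$ therefore adds at most $C/T$. ∎

## E Proof of Lemma 12

**A linear problem on chains.** Let $J=\lceil\log_2(2n)\rceil$. For $0\le k\le J$, take a $2^{-k}$-net $X_k\subset\Omega$ with at most $2^{d(k+2)}$ points, where $X_0=\{x_0\}$. Let $E_k$ be the set of pairs in $X_{k-1}\times X_k$ at distance at most $6\cdot2^{-k}$.

A *chain* is a sequence $(x_0,\dots,x_J)$ with $(x_{k-1},x_k)\in E_k$ for all $k\ge1$. Encode it by the indicator vectors $z^k\in\mathbb R^{E_k}$ of these pairs. Let $\mathcal Z$ be the convex hull of the encodings. Each $z\in\mathcal Z$ determines a law $\pi_z$ of the endpoint $x_J$.

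Define $v_t^k(x,x')=\hat F_t(x')-\hat F_t(x)$ on $E_k$. Telescoping along each chain gives
$$\langle v_t,z\rangle=\int\hat F_t\,d\pi_z-\hat F_t(x_0).$$
Since $|E_k|^{1/(k+1)}\le8^d$, (9) and (3) give
$$\mathbb E\|v_t^k\|_{k+1}^2\le C\,\mathbb E\|v_t^k\|_\infty^2\le C2^{-\alpha k}.\tag{15}$$

**The algorithm.** Put
$$\Phi(z)=\sum_{k=1}^J\frac{a_k}2\|z^k\|_{1+1/k}^2,\qquad a_k=\sqrt{nk\,2^{-(1+\alpha)k}/\Lambda},$$
and let $D$ be the Bregman divergence of $\Phi$. Start at any $z_1\in\mathcal Z$, output $\pi_t=\pi_{z_t}$, and update
$$z_{t+1}=\arg\min_{z\in\mathcal Z}\{\langle v_t,z\rangle+D(z,z_t)\}.$$

For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$ (see Shalev-Shwartz, 2012). The optimality condition and Young's inequality therefore give, for every $z\in\mathcal Z$,
$$\langle v_t,z_t-z\rangle\le D(z,z_t)-D(z,z_{t+1})+\sum_k\frac k{2a_k}\|v_t^k\|_{k+1}^2.\tag{16}$$
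On probability vectors, $\frac12\|\cdot\|_q^2$ has nonnegative gradient. Its Bregman divergence at $(z,z')$ is thus at most $\frac12\|z\|_q^2+\frac12\|z'\|_q^2\le1$. So level $k$ contributes a number in $[0,a_k]$ to $D$.

**The comparator.** Choose $u_{1,k}\in X_k$ within $2^{-k}$ of $u_1$. Keep this point as long as it is within $2^{1-k}$ of $u_t$. Otherwise, reset it to a net point within $2^{-k}$ of $u_t$.

Then $(u_{t,0},\dots,u_{t,J})$ is a chain. The path travels at least $2^{-k}$ between resets at level $k$. Hence the $k$-th pair of the chain changes at most $2^{k+1}B_T$ times.

Sum (16) against the encodings of these chains. At level $k$, the divergence terms telescope to at most $a_k(1+2^{k+1}B_T)$. By (15),
$$\mathbb E\sum_t\Big(\int\hat F_t\,d\pi_t-\hat F_t(u_{t,J})\Big)\le\sum_k\Big(2^{k+1}\Lambda a_k+\frac{Cnk2^{-\alpha k}}{a_k}\Big)\le C\sqrt{n\Lambda}\sum_{k\ge1}\sqrt k\,2^{(1-\alpha)k/2}.$$
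The series converges because $\alpha>1$. Finally, by (9) and (3), replacing $u_{t,J}$ by $u_t$ costs at most $Cn2^{-\alpha J/2}\le C\sqrt n$ in expectation. ∎
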